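# SUPERLINEAR CONVERGENCE WITHOUT NONDEGENERACY FOR SMOOTH MONOTONE AND POWER-ANALYTIC $P_0$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that nonlinear complementarity problems can be solved superlinearly without strict complementarity, nonsingularity or constant rank. First, we give an infeasible interior path-following method that eventually uses one function value, one Jacobian and one Newton system per iteration, and converges with a problem-dependent order greater than one. This holds for every power-analytic $P_0$-function with a nonempty bounded solution set, even if the function is not differentiable on the boundary of the orthant. For monotone functions the solution set may be unbounded, and power-analyticity may be replaced by $C^p$ smoothness and a Hölder error bound with any exponent $\gamma>6/p$. Second, we give a cutting-plane method whose residual converges R-superlinearly on every solvable monotone problem of class $C^\infty$, with no error bound at all. Here every function evaluation and every exact arithmetic operation counts as a step. Finally, we show that the second result fails for each finite order of smoothness, and that the first fails when $p\gamma<1$. All rates are asymptotic.

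## 1 Introduction

The complementarity problem (CP) asks for $(x,y)\in\Re^n\times\Re^n$ with

$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad y=F(x). \tag{1}$$

Throughout, $F:\Re^n_+\to\Re^n$ is continuous on $\Re^n_+$ and continuously differentiable on $\Re^n_{++}$. We write $\mathrm{res}(x):=\|\min\{x,F(x)\}\|$ and $S:=\{x\ge0:\mathrm{res}(x)=0\}$. Recall that $F$ is a $P_0$-function if any two distinct $x,x'\in\Re^n_{++}$ have an index $i$ with $x_i\ne x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$. Monotone functions are $P_0$-functions.

Interior methods converge globally under weak assumptions, but proofs of fast local convergence have needed much more. The early results require a strictly complementary nondegenerate solution [8, 25]. Nondegeneracy can be relaxed if strict complementarity is kept [18]. Tseng [24] removed strict complementarity while keeping a nonsingularity condition, and asked whether constant rank could replace the latter. For sufficient linear problems neither condition is needed [23]. Outside interior methods, a Lipschitz error bound suffices for monotone CP [3]. Proximal Newton methods tolerate Hölder error bounds, but to our knowledge only with exponents above $1/2$ [9, 15]. Fractional power series have recently been used to obtain superlinear methods for semidefinite optimization [14] and for polynomial systems of corank one [7].

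In this paper we ask whether any regularity of the solution is needed. Our basic assumption is:

**(A)** $F$ is a $P_0$-function, $S\neq\emptyset$, and either $S$ is bounded or $F$ is monotone.

We call $F$ *power-analytic* if its restriction to every box $[0,\varrho]^n$ is definable in $\Re_{\rm an}^{\Re}$, the o-minimal structure generated by the restricted analytic functions and the real powers [4, 13]. This class includes functions analytic on a neighborhood of $\Re^n_+$ and semialgebraic functions. It also allows terms $x_i^r$ with any real $r>0$, which occur in economic models and may have unbounded derivatives at a solution.

When $S$ is convex, let $x^*$ be its element of least norm. We say that the *error bound with exponent* $\gamma\in(0,1]$ holds if

$$\mathrm{dist}(x,S)=O(\mathrm{res}(x)^\gamma)\quad\text{for } x\ge0 \text{ near } x^*. \tag{2}$$

Our first result (Proposition 2) assumes (A) and one of the following. Here $C^p$ means $C^p$ on an open set containing $\Re^n_+$.

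**(a)** $F$ is power-analytic.

**(b)** $F$ is monotone and $C^p$, and (2) holds with $p\gamma>6$.

**(c)** $S$ is a singleton, $F$ is $C^p$, and (2) holds with $p\gamma>2n+1$.

One path-following method, which is not told the case or any exponent, then converges with order greater than one and eventually takes one Newton step per iteration. Case (a) places no regularity condition on any solution. For $C^\infty$ monotone functions, case (b) admits every Hölder exponent.

Our second result (Proposition 3) removes analyticity and the error bound as well. *Every solvable monotone CP of class $C^\infty$ can be solved to residual $\tau$ with $o(\log(1/\tau))$ function evaluations and arithmetic operations.* The ellipsoid method gives $O(\log(1/\tau))$ [1, 11]. Proposition 4 shows that, for deterministic methods, finite smoothness does not suffice and no specific faster rate holds for all $C^\infty$ monotone problems.

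These results are asymptotic and assume exact arithmetic. The order in Proposition 2 may be close to one, whereas [24] obtains nearly quadratic convergence under its stronger assumptions on the solution. The constants in Proposition 3 are very large. We make no claim about practical performance.

Several of our tools are borrowed. Keeping the infeasibility of order $\sqrt\mu$, and trying a guess that is kept only if it lies near the path, come from [24]. We use a smoothed normal map as in [2], and the arguments of Section 3 follow the theory of Tikhonov regularization [5, 19]. Extrapolating a singular path is the idea of homotopy endgames [17]. Our predictor avoids estimating the exponents of the path by fitting a linear recurrence, as in the methods of Prony and Shanks [21], with a bound on the coefficients as in [6]. In Section 5, projecting away the directions in which a localization set is thin is an idea used in [10].

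We write $\|\cdot\|$ for the 2-norm, $e$ for the vector of ones, and $X,Y$ for the diagonal matrices formed from $x,y$. The symbol $\mathbb B_d$ denotes the unit ball of $\Re^d$.

## 2 Algorithm Description

For $\epsilon\ge0$ and $s\in\Re^n$, define $x=x_\epsilon(s)$, $y=y_\epsilon(s)$ and $h_\epsilon(s)$ by

$$x_i:=\tfrac12\Big(\sqrt{s_i^2+4\epsilon^2}+s_i\Big),\qquad y:=x-s,\qquad h_\epsilon(s):=F(x)+\epsilon x-y. \tag{3}$$

If $\epsilon>0$, then $(x,y)>0$ and $Xy=\mu e$ with $\mu:=\epsilon^2$. The zeros of $h_0$ are the points $x-F(x)$ with $x\in S$. For $\epsilon>0$,

$$h_\epsilon'(s)=(F'(x)+\epsilon I)D+I-D,\qquad D:=X(X+Y)^{-1}. \tag{4}$$

[The Newton direction for $h_\epsilon$ is $u-v$, where $(u,v)$ solves the primal-dual system $Yu+Xv=0$, $(F'(x)+\epsilon I)u-v=-h_\epsilon(s)$.]

A *damped Newton step* replaces $s$ by $s+\theta d$. Here $d=-h_\epsilon'(s)^{-1}h_\epsilon(s)$, and $\theta$ is the largest of $1,\frac12,\frac14,\dots$ with $\|h_\epsilon(s+\theta d)\|\le(1-\theta/2)\|h_\epsilon(s)\|$.

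**Algorithm 1** *Choose any $s^0\in\Re^n$ and set $\epsilon_0:=1$. Below, $(s^t,\epsilon_t)$ denotes the latest iterate. Perform the following stages for $k=1,2,\dots$, with $m:=4k^2$.*

***Start-up.*** *Choose $\sigma\in(0,\frac12]$ with $\sigma^{m-2k+1}\le\epsilon_t/2$. For $j=m-2k+1,\dots,m$, set $\epsilon:=\sigma^j$ and take damped Newton steps from $s^t$ until $\|h_\epsilon(s)\|\le\epsilon^k$. Take $(s,\epsilon)$ as the next iterate and store $w(\epsilon):=s$.*

***Fast iterations.*** *Repeat the following.*

1. *If $\epsilon_t=\sigma^{2m}$, replace $\sigma$ by $\sigma^2$. Set $\epsilon:=\sigma\epsilon_t$ and $w_i:=w(\epsilon\sigma^{-i})$ for $i=1,\dots,2k$.*

2. *Set $\hat s:=\sum_{l=1}^ka_lw_l$, where $a\in\Re^k$ solves*
$$\min_{\|a\|_\infty\le k}\ \max_{1\le i\le k}\Big\|w_i-\sum_{l=1}^ka_lw_{i+l}\Big\|_\infty. \tag{5}$$

3. *Go to stage $k+1$ unless*
$$\|h_\epsilon(\hat s)\|\le\epsilon\quad\text{and}\quad\|\hat s-s^t\|\le\epsilon^{1/k}. \tag{6}$$

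4. *Take $(\hat s,\epsilon)$ as the next iterate and store $w(\epsilon):=\hat s-h_\epsilon'(\hat s)^{-1}h_\epsilon(\hat s)$.*

We write $(x^t,y^t)$ for the pair given by (3) at $(s^t,\epsilon_t)$, and $\mu_t:=\epsilon_t^2$.

Within a stage, $\epsilon$ is multiplied by $\sigma$ at each iteration, and $\sigma$ is squared after every $m$ fast iterations. The points needed in step 1 are always available, since squaring $\sigma$ merely selects every second stored point. A fast iteration uses one value of $F$, one value of $F'$ and one linear system. Problem (5) is a linear program in $k+1$ variables, so it takes $O(n)$ operations for fixed $k$ [12]. We will show that only finitely many stages occur.

## 3 Global Convergence Analysis

The first two lemmas show that the equations $h_\epsilon(s)=0$ define a path and that points near this path are bounded.

**Lemma 1** *Let $F$ be a $P_0$-function and $\epsilon\in(0,1]$. Then $\det h_\epsilon'(s)\ge\epsilon^n$ for all $s$, and $h_\epsilon$ is a $C^1$ diffeomorphism of $\Re^n$.*

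**Proof.** The principal minors of $F'(x)$ are nonnegative [16], so those of $M:=F'(x)+\epsilon I$ are at least $\epsilon^n$. Expanding (4) by columns gives

$$\det h_\epsilon'(s)=\sum_{J\subset\{1,\dots,n\}}\det M_{JJ}\prod_{i\in J}D_{ii}\prod_{i\notin J}(1-D_{ii})\ge\epsilon^n.$$

By Hadamard's global inverse theorem, it remains to show that $h_\epsilon$ is proper. Consider a sequence of points $s$ along which $h_\epsilon(s)$ is bounded. If $x$ is bounded, then so are $y$ and $s$, by (3).

Otherwise, pass to a subsequence on which $x_i\to\infty$ for $i$ in a nonempty set $J$ and the other components are bounded. Let $x'$ be obtained from $x$ by setting the components in $J$ to 1. Then $F(x')$ is bounded, and the $P_0$ property gives an $i\in J$ with $F_i(x)\ge F_i(x')$. For this $i$, the component $F_i(x)+\epsilon x_i-\epsilon^2/x_i$ of $h_\epsilon(s)$ tends to infinity, a contradiction. ∎

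We write $s(\epsilon):=h_\epsilon^{-1}(0)$. By the implicit function theorem, this path is continuous on $(0,1]$.

**Lemma 2** *Assume* (A). *There are $\bar\epsilon\in(0,1]$ and a closed ball $B_0$ that contains $\{s:\|h_\epsilon(s)\|\le\epsilon\}$ for all $\epsilon\in(0,\bar\epsilon]$.*

**Proof.** Suppose $S$ is bounded. Let $B_0$ contain the zeros of $h_0$ in its interior, and let $3c>0$ be the minimum of $\|h_0\|$ on its boundary. As $\epsilon\to0$, we have $h_\epsilon\to h_0$ uniformly on $B_0$. So, for small $\epsilon$, the set $\{s:\|h_\epsilon(s)\|\le c\}$ contains a zero of $h_0$ and misses the boundary of $B_0$. It is connected by Lemma 1, and hence lies in $B_0$.

Suppose $F$ is monotone, and fix $x^*\in S$. Then

$$F(x)^T(x-x^*)\ge F(x^*)^T(x-x^*)\ge0\qquad\forall x\ge0. \tag{7}$$

Substitute $F(x)=y+h_\epsilon(s)-\epsilon x$, and use $x^Ty=n\epsilon^2$ and $y^Tx^*\ge0$. This gives

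$$x^T(x-x^*)\le n\epsilon+\|h_\epsilon(s)\|\,\|x-x^*\|/\epsilon. \tag{8}$$

When $\|h_\epsilon(s)\|\le\epsilon\le1$, inequality (8) bounds $x$, and then (3) bounds $y$ and $s$. ∎

**Proposition 1** *Assume* (A). *Algorithm 1 generates an infinite bounded sequence with $\epsilon_{t+1}\le\epsilon_t/2$. There is a $\beta>0$ such that*

$$X^ty^t=\mu_te,\qquad\|F(x^t)-y^t\|\le\beta\sqrt{\mu_t}\qquad\forall t. \tag{9}$$

*In particular, every cluster point of $\{(x^t,y^t)\}$ solves (1).*

**Proof.** Fix $\epsilon$. By Lemma 1, damped Newton steps remain in a compact level set, on which $\|d\|=O(\|h_\epsilon(s)\|)$. Since $h_\epsilon'$ is uniformly continuous on bounded sets, the stepsizes are bounded away from zero. Thus $\|h_\epsilon(s)\|$ decreases geometrically, and every start-up terminates.

Each stage produces at least two iterates, and $\epsilon_{t+1}\le\epsilon_t/2$ by construction. For $t\ge1$ we have $\|h_{\epsilon_t}(s^t)\|\le\epsilon_t$. Boundedness now follows from Lemma 2, and (9) follows from (3). ∎

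## 4 Local Superlinear Convergence Analysis

In this section we assume (A). Let $B$ be the ball $B_0$ with its radius increased by 1. The analysis rests on two properties, required for all sufficiently small $\epsilon>0$.

The first is that the Newton system degenerates at most polynomially. That is, for some $C$, some $\kappa,\lambda\ge1$, some $\nu\in(0,1]$, and all $s,s'\in B$,

$$\|h_\epsilon'(s)^{-1}\|\le C\epsilon^{-\kappa},\qquad\|h_\epsilon'(s)\|\le C\epsilon^{-\lambda},\qquad\|h_\epsilon'(s)-h_\epsilon'(s')\|\le C\epsilon^{-\lambda}\|s-s'\|^\nu. \tag{10}$$

The second is that the path is close to a finite sum of powers. That is, for some $c_j\in\Re^n$ and real $r_j\ge0$,

$$\|s(\epsilon)-P(\epsilon)\|\le C\epsilon^R,\qquad P(\epsilon):=\sum_{j=1}^dc_j\epsilon^{r_j},\qquad R>(\kappa+\lambda)/\nu. \tag{11}$$

We use two facts about $\Re_{\rm an}^\Re$ from [4, 13].

**(P1)** For small $\epsilon>0$, a definable real function of $\epsilon$ either vanishes identically or equals $\epsilon^{\rho_0}\Phi(\epsilon^{\rho_1},\dots,\epsilon^{\rho_l})$. Here $\rho_0\in\Re$, $\rho_1,\dots,\rho_l>0$, and $\Phi$ is a convergent power series with $\Phi(0)\neq0$.

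**(P2)** A continuous definable function on a compact set is Hölder continuous.

A bounded function has $\rho_0\ge0$ in (P1). Truncating $\Phi$ then approximates it by a finite sum of nonnegative powers, with error $O(\epsilon^R)$ for any prescribed $R$.

**Lemma 3** *Under condition* (a), *properties (10) and (11) hold.*

**Proof.** There is a $\varrho$ such that $x,y\le\varrho e$ whenever $s\in B$ and $\epsilon\le1$. Then $x\in[\epsilon^2/\varrho,\varrho]^n$.

The function $\xi\mapsto\max\{\|F'(x)\|:x\in[\xi,\varrho]^n\}$ is definable, so by (P1) it is $O(\xi^{-N})$ for some positive integer $N$. Hence $(x_1\cdots x_n)^{N+1}F'(x)$ extends by zero to a continuous definable function on $[0,\varrho]^n$. By (P2), this function is Hölder with some exponent $\nu\in(0,1]$. It follows that, on $[\epsilon^2/\varrho,\varrho]^n$, the norm and the $\nu$-Hölder constant of $F'$ are bounded by a constant times a power of $1/\epsilon$.

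As functions of $s$, the vector $x$ is 1-Lipschitz and the matrix $D$ is $1/(4\epsilon)$-Lipschitz. So (4) gives the last two bounds in (10). The first follows from Cramer's rule and Lemma 1.

Finally, the path lies in $B_0$ for small $\epsilon$. It is therefore bounded and definable, and (P1) gives (11). ∎

In cases (b) and (c) the path need not be definable. We compare it with the path of a Taylor polynomial, which appears only in the proof.

**Lemma 4** *Under condition* (b) *or* (c), *properties (10) and (11) hold.*

**Proof.** Since $F$ is $C^2$, the matrix $h_\epsilon'$ is uniformly bounded on $B$ and has Lipschitz constant $O(1/\epsilon)$ there. With Lemma 1, this gives (10) for $\lambda=\nu=1$ and $\kappa=n$.

In case (b) we can take $\kappa=1$. Indeed, let $h_\epsilon'(s)z=r$, $u:=Dz$ and $v:=z-u$. Then $(F'(x)+\epsilon I)u+v=r$ and $u^Tv\ge0$. Monotonicity gives $\epsilon\|u\|^2\le u^Tr$, so both $\|u\|$ and $\|v\|$ are $O(\|r\|/\epsilon)$.

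We next bound the distance from $x:=x_\epsilon(s(\epsilon))$ to $x^*$. Since $\min\{x_i,y_i\}\le\epsilon$ and $F(x)=y-\epsilon x$, we have $\mathrm{res}(x)=O(\epsilon)$. Thus all cluster points of $x$ lie in $S$. In case (c), this and (2) give $\|x-x^*\|=O(\epsilon^\gamma)$.

In case (b), the set $S$ is closed and convex, and (8) shows that every cluster point has norm at most $\|x^*\|$. Hence $x\to x^*$. Let $\bar x$ be the projection of $x$ onto $S$. Since $(x^*)^T(\bar x-x^*)\ge0$, we obtain from (8) and (2) that

$$\|x-x^*\|^2\le n\epsilon-(x^*)^T(x-x^*)\le n\epsilon+\|x^*\|\,\|x-\bar x\|=O(\epsilon^\gamma).$$

So in both cases $\|x-x^*\|=O(\epsilon^\delta)$ for some $\delta\le1$ with $p\delta>2\kappa+1$. Fix $R$ with $\kappa+1<R<p\delta-\kappa$.

Define $\tilde h_\epsilon$ by (3), with $F$ replaced by its Taylor polynomial of degree $p-1$ at $x^*$. Put $J:=h_\epsilon'(s(\epsilon))$. Then $\|\tilde h_\epsilon(s(\epsilon))\|=O(\epsilon^{p\delta})$. On the ball $\|s-s(\epsilon)\|\le\epsilon^R$, we also have

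$$\|\tilde h_\epsilon'(s)-J\|=O(\epsilon^{(p-1)\delta}+\epsilon^{R-1})=o(\epsilon^\kappa).$$

For small $\epsilon$, the map $s\mapsto s-J^{-1}\tilde h_\epsilon(s)$ is therefore a $\frac12$-contraction on this ball. It moves the center by $O(\epsilon^{p\delta-\k})$ with $\k=\kappa$, which is $o(\epsilon^R)$. Hence $\tilde h_\epsilon$ has a unique zero $\tilde s(\epsilon)$ in the ball. This zero is interior and has a nonsingular Jacobian, so it depends continuously on $\epsilon$.

The set $\{(\epsilon,s):\epsilon>0,\ \tilde h_\epsilon(s)=0,\ \det\tilde h_\epsilon'(s)\ne0\}$ is semialgebraic. Its fibers over $\epsilon$ are discrete, hence finite. By cell decomposition, over some interval $(0,\epsilon')$ it is a finite disjoint union of graphs of continuous semialgebraic functions. The continuous function $\tilde s$ must be one of them. Applying (P1) to $\tilde s$ and using $\|\tilde s(\epsilon)-s(\epsilon)\|\le\epsilon^R$ gives (11). ∎

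The next lemma shows that (5) predicts a sum of powers accurately. The bound does not depend on the exponents, the coefficients or $\sigma$. This matters because the exponents may be irrational and $\sigma$ tends to zero.

**Lemma 5** *Let $P$ be as in (11), and let $k\ge2^d$ and $\sigma\in(0,1)$. If $\|w_i-P(\epsilon\sigma^{-i})\|_\infty\le\eta$ for $i=1,\dots,2k$, then the point $\hat s$ obtained from (5) satisfies*

$$\|\hat s-P(\epsilon)\|_\infty\le5k^3\eta.$$

**Proof.** Put $u_i:=P(\epsilon\sigma^{-i})$, and define $b_1,\dots,b_d$ by

$$\prod_{j=1}^d(1-\sigma^{r_j}T)=1-\sum_{l=1}^db_lT^l.$$

Then $\sum_l|b_l|\le2^d\le k$. The polynomial vanishes at each $T=\sigma^{-r_j}$, so

$$u_i=\sum_{l=1}^db_lu_{i+l}\qquad\forall i. \tag{12}$$

Thus $b$, padded with zeros, is feasible in (5) with objective value at most $(1+k)\eta$.

For the minimizer $a$, let $\rho_i:=u_i-\sum_{l=1}^ka_lu_{i+l}$. Since $\|a\|_1\le k^2$, we have

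$$\|\rho_i\|_\infty\le(1+k)\eta+(1+k^2)\eta\le4k^2\eta,\qquad i=1,\dots,k.$$

The sequence $\rho_i$ is a linear combination of shifts of $u_i$, so it also satisfies (12). Hence $\|\rho_0\|_\infty\le4k^3\eta$. The lemma follows from $\hat s-u_0=\sum_la_l(w_l-u_l)-\rho_0$. ∎

We can now prove the first main result.

**Proposition 2** *Assume* (A) *and one of* (a), (b), (c). *From any starting point, Algorithm 1 performs finitely many stages, so all iterations but finitely many are fast. The iterates converge to a solution $(\bar x,\bar y)$ of (1). If $k$ is the last stage and $q:=1+1/(8k^2)$, then for all large $t$,*

$$\mu_{t+1}\le\mu_t^{\,q},\qquad\mathrm{res}(x^t)=O(\sqrt{\mu_t}),\qquad\|(x^t,y^t)-(\bar x,\bar y)\|=O(\mu_t^{1/(2k)}).$$

**Proof.** By Lemmas 3 and 4, properties (10) and (11) hold. Choose $R'<R$ so close to $R$ that

$$R'>\lambda+1,\qquad(1+\nu)R'-\kappa-\lambda>R. \tag{13}$$

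By (11), there are $s^*$ and $\delta\in(0,1]$ with $\|s(\epsilon)-s^*\|=O(\epsilon^\delta)$.

Every value of $\epsilon$ used in stage $k$ is at most $2^{-(m-2k+1)}\le2^{-k^2}$. Consequently, each estimate below holds for all $k$ above a threshold that is independent of $\sigma$ and $t$. For such $k$, we show by induction that test (6) never fails and that each iterate $(s,\epsilon)$ of the stage satisfies

$$\|s-s(\epsilon)\|\le\epsilon^{R'},\qquad\|w(\epsilon)-s(\epsilon)\|\le\epsilon^R. \tag{14}$$

For a start-up iterate, the curve $\theta\mapsto h_\epsilon^{-1}(\theta h_\epsilon(s))$, $0\le\theta\le1$, joins $s(\epsilon)$ to $s$. It lies in $B_0$ by Lemma 2. By (10), its length is at most $C\epsilon^{k-\kappa}\le\epsilon^R$. This gives (14).

In a fast iteration we have $\epsilon=\sigma^j$ with $m<j\le2m$. The largest parameter among the stored points used is therefore

$$\epsilon\sigma^{-2k}=\epsilon^{1-2k/j}\le\epsilon^{1-1/(2k)}.$$

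By (11) and the induction hypothesis, Lemma 5 applies with $\eta=(1+C)\epsilon^{R(1-1/(2k))}$. Since $\epsilon\le2^{-k^2}$, we obtain

$$\|\hat s-s(\epsilon)\|\le5\sqrt n\,k^3\eta+C\epsilon^R\le\epsilon^{R'}.$$

In particular $\hat s\in B$, and (10) and (13) give $\|h_\epsilon(\hat s)\|\le C\epsilon^{R'-\lambda}\le\epsilon$.

Also $\epsilon_t\le\sqrt\epsilon$, so both $\hat s$ and $s^t$ lie within $O(\epsilon^{\delta/2})$ of $s^*$. Hence $\|\hat s-s^t\|\le\epsilon^{1/k}$, and (6) holds. Finally, (10) and (13) bound the error after the Newton step:

$$\|w(\epsilon)-s(\epsilon)\|\le C^2\epsilon^{-\kappa-\lambda}\|\hat s-s(\epsilon)\|^{1+\nu}\le\epsilon^R.$$

This completes the induction, so the number of stages is finite.

Now let $k$ be the last stage, which may lie below the threshold. In its fast iterations, $\epsilon_{t+1}=\epsilon_t^{1+1/j}$ with $m\le j<2m$. Thus $\mu_{t+1}\le\mu_t^q$.

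The second test in (6), together with $\epsilon_{t+1}\le\epsilon_t/2$, shows that $s^t$ converges to some $\bar s$ and that $\|s^t-\bar s\|=O(\epsilon_t^{1/k})$. The remaining claims follow from (9) and the bound $|x_\epsilon(s)_i-x_0(s)_i|\le\epsilon$. ∎

Thus accuracy $\tau$, in the residual or in the distance to $(\bar x,\bar y)$, is reached after $O(\log\log(1/\tau))$ Newton steps. The constant depends on the problem and the starting point. For example, case (a) covers the optimality conditions of any convex program over $\Re^n_+$ that has analytic data and a Karush–Kuhn–Tucker point.

## 5 Superlinear Convergence Without an Error Bound

In this section $F$ is monotone and $C^\infty$, and $S\ne\emptyset$. Nothing else is assumed, so we can no longer rely on an expansion of the path.

We use a cutting-plane method instead. Once the solution is confined to thin slabs in some directions, a polynomial model of $F$ resolves those directions, and only the others need to be cut. Later models have higher degree and cost more, but they tolerate much wider slabs and are needed much less often.

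Fix $n$. A *step* is one evaluation of $F$, or one exact arithmetic operation, square root or comparison. We use three known facts.

- By the Tarski–Seidenberg theorem, a fixed first-order condition on real parameters can be effectively converted to quantifier-free form. It can then be tested in a number of steps that depends only on the formula.
- Suppose a fixed first-order formula with real parameters defines a nonempty subset of $\varrho\mathbb B_n$. A point within $\epsilon$ of that set can be computed in $O(\log\log(3+\varrho/\epsilon))$ steps, with a constant that depends only on the formula [20].
- Each half of $\mathbb B_d$ lies in the interior of a rational ellipsoid whose volume is less than that of $\mathbb B_d$. By compactness, there are $\theta<1$ and finite families $\mathcal E_1,\dots,\mathcal E_n$ of rational ellipsoids with the following property: each half of $\mathbb B_d$ lies in a member of $\mathcal E_d$ of volume at most $\theta\,\mathrm{vol}(\mathbb B_d)$.

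Let $a(m)\ge m$ be a computable bound on the number of steps in one pass through the loop below when $m_j=m$. The bound excludes the one-time conversion of formulas and the computation of the returned point. By the first fact, it can be taken to depend only on $m$ and $n$.

**Algorithm 2** *Given positive integers $k$ and $\ell$, set*

$$\epsilon:=2^{-\ell},\qquad m_0:=1,\qquad m_{j+1}:=k^4a(m_j),\qquad r_j:=2^{-\lceil\ell/m_j\rceil}.$$

*Perform phases $j=0,\dots,n$. Phase $j$ starts with orthonormal vectors $u_1,\dots,u_j$, scalars $\alpha_1,\dots,\alpha_j$, and the set*

$$K:=\{z\in[0,k]^n:|u_i^Tz-\alpha_i|\le r_i,\ i=1,\dots,j\}.$$

*Let $d:=n-j$, and let the columns of $Z$ complete $u_1,\dots,u_j$ to an orthonormal basis. Initialize the ellipsoid $E=c+A\mathbb B_d$ with $c=0$ and $A=nkI$. When $d=0$, conditions involving $Z$ are void. Repeat the following.*

1. *Let $z^0$ be the projection of $Zc+\sum_i\alpha_iu_i$ onto $[0,k]^n$. Let $U$ be the cube with side $2(n+1)r_j$ and lower corner $\max\{0,z^0-(n+1)r_je\}$.*

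2. *Evaluate $F$ on the regular grid in $U$ with $4m_j$ points per axis. Let $g$ be the tensor-product interpolating polynomial, and set*
$$W:=\{z\in K:\ Z^Tz\in E,\ \ g(x)^T(x-z)\ge-\epsilon^3\ \ \forall x\in U\}.$$

3. *If $\{z\in W:Z^Tz=c\}$ is nonempty, compute a point within $\epsilon$ of it and return the projection of that point onto $\Re^n_+$. If it is empty and $d=0$, stop with failure.*

4. *Replace $E$ by an ellipsoid $c+AE'$, $E'\in\mathcal E_d$, that contains $Z^TW$. Update $c$ and $A$ accordingly.*

5. *If $|\det A|\le r_{j+1}^d$, let $v^T$ be the longest row of $A^{-1}$. Set $u_{j+1}:=Zv/\|v\|$ and $\alpha_{j+1}:=v^Tc/\|v\|$, and go to phase $j+1$.*

Step 4 is always possible. Indeed, $Z^TW$ is a convex subset of $E$ that misses the center $c$, so it lies in one half of $E$.

**Lemma 6** *Algorithm 2 takes at most $c_n\ell/k^4+O(\log(2\ell))$ steps. Here $c_n$ depends only on $n$, and the second term has a constant depending only on $n$ and $k$. Suppose $F$ is monotone and $C^\infty$, and $[0,k]^n$ contains a solution. Then, for all sufficiently large $\ell$, the algorithm returns a point with residual $O(2^{-\ell})$, with a constant depending only on $F$ and $k$.*

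**Proof.** Each pass reduces $|\det A|$ by a factor of at least $1/\theta$. So phase $j<n$ has $O(\ell/m_{j+1}+\log(2nk))$ passes, with a constant depending only on $n$. Each pass costs at most $a(m_j)=m_{j+1}/k^4$ steps. Phase $n$ has one pass. The numbers $r_j$ and the returned point cost $O(\log(2\ell))$ steps. This proves the first claim.

From now on, constants depend only on $F$ and $k$. All the cubes $U$ lie in $[0,k+2n+2]^n$. Interpolation reproduces the Taylor polynomial of degree $4m_j-1$, and its Lebesgue constant does not depend on the size of the cube. Hence

$$\max_{x\in U}\|g(x)-F(x)\|=O(r_j^{4m_j})=O(\epsilon^4). \tag{15}$$

Let $x^*\in S\cap[0,k]^n$. We claim that $x^*\in K$ and $Z^Tx^*\in E$ throughout. This holds at the start. Whenever it holds, (7) and (15) show that $x^*\in W$ for small $\epsilon$, so step 4 preserves it.

In step 5, Hadamard's determinant inequality gives $\|v\|\ge1/r_{j+1}$. Also $|v^T(Z^Tx^*-c)|\le1$. Therefore $|u_{j+1}^Tx^*-\alpha_{j+1}|\le r_{j+1}$. The initial ellipsoid of the next phase contains the projection of the whole box, and the claim follows. In particular $W\neq\emptyset$ in phase $n$, so the algorithm returns a point.

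It remains to show that every $z\in W$ with $Z^Tz=c$ has $\mathrm{res}(z)\le\epsilon$. The numbers $r_i$ are nondecreasing and at least $\epsilon$. Thus $\|z-z^0\|\le nr_j$, and $U$ contains every $x\ge0$ within distance $\epsilon$ of $z$.

Let $f:=\min\{z,F(z)\}$, and suppose $\|f\|>\epsilon$. Since $f\le z$ and $\epsilon^{3/2}/\|f\|<1$, the point

$$x:=z-\epsilon^{3/2}f/\|f\|$$

is nonnegative, and hence lies in $U$. Since $z\ge0$, we have $F(z)^Tf\ge\|f\|^2$. Also $\|g(x)-F(z)\|=O(\epsilon^{3/2})$ by (15). For small $\epsilon$, it follows that

$$g(x)^T(z-x)\ge\epsilon^{3/2}\|f\|-O(\epsilon^3)>\epsilon^3,$$

which contradicts $z\in W$.

The returned point is within $\epsilon$ of such a $z$. Since $\mathrm{res}$ is Lipschitz on bounded sets, its residual is $O(\epsilon)$. ∎

The value of $\ell$ that is large enough in Lemma 6 depends on unknown derivatives of $F$. We handle this by trying many values of $k$ in turn.

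**Proposition 3** *For each $n$ there is a deterministic method, using only values of $F$, with the following property. Let $F$ be monotone and $C^\infty$ with $S\ne\emptyset$, and let $\rho_t$ be the smallest residual the method has found after $t$ steps. Then*

$$\lim_{t\to\infty}\rho_t^{1/t}=0.$$

*Equivalently, residual $\tau$ is reached in $o(\log(1/\tau))$ steps.*

**Proof.** Perform rounds $N=1,2,4,\dots$. In round $N$, run Algorithm 2 with $\ell=kN$ for each $k\le\sqrt N$, abandoning the run after $N/k^2$ steps. Evaluate the residual of every returned point and keep the best.

A round takes $O(N)$ steps. So there is a constant $C_n$ such that, after any large number $t$ of steps, a round with $N\ge t/C_n$ has been completed.

Fix $k>c_n$ such that $[0,k]^n$ contains a solution. By Lemma 6, for all large $N$ the run with this $k$ takes at most $c_nN/k^3+O(\log N)\le N/k^2$ steps. It is therefore completed, and it gives residual $O(2^{-kN})$. Hence $\limsup_t\rho_t^{1/t}\le2^{-k/C_n}$. Since $k$ can be arbitrarily large, the limit is zero. ∎

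Monotonicity entered this proof only through the inequality $F(x)^T(x-x^*)\ge0$ in (7). The proposition therefore also holds for solvable pseudomonotone problems of class $C^\infty$.

## 6 Limits on the Convergence Rate

The assumptions above cannot simply be dropped, even for $n=1$. The proof is a smooth monotone version of the adversary argument for the optimality of bisection [22].

**Proposition 4** *Consider any deterministic method that evaluates $F$, and any number of its derivatives, at points $x^0,x^1,\dots\in\Re_+$. In each of the following cases there is a nondecreasing $F$ with a unique solution $x^*$, such that $|x^t-x^*|\ge5^{-t}/10$ for all $t$.*

*(i) Given an integer $p\ge1$ and $\gamma\in(0,1/p)$, the function $F$ is $C^p$, satisfies (2), and has $\mathrm{res}(x^t)\ge5^{-(t+1)/\gamma}$ for all $t$.*

*(ii) Given a nondecreasing positive sequence $\omega_t\to\infty$, the function $F$ is $C^\infty$ and has $\mathrm{res}(x^t)\ge5^{-(t+1)\omega_{t+1}}$ for all $t$.*

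**Proof.** Put $\eta_t:=5^{-t/\gamma}$ in case (i) and $\eta_t:=5^{-t\omega_t}$ in case (ii). Let $I_0:=[1,2]$. Set $F=-1$ to the left of $I_0$ and $F=1$ to its right.

Suppose $F$ has been defined outside the interior of an interval $I_t$ of length $5^{-t}$, with values $-\eta_t$ and $\eta_t$ at its endpoints. Given $x^t$, choose $I_{t+1}$ to be the second or the fourth fifth of $I_t$, so that its distance from $x^t$ is at least $5^{-t}/10$. Assign the values $-\eta_{t+1}$ and $\eta_{t+1}$ to its endpoints.

Fill the two gaps with rescaled copies of one fixed nondecreasing $C^\infty$ step function that is constant near its endpoints. Now $F$ is defined near $x^t$, so the query can be answered.

Let $x^*$ be the common point of the intervals $I_t$, and set $F(x^*):=0$. Then $F$ is nondecreasing and $x^*$ is the unique solution. Moreover $\mathrm{res}(x)=|F(x)|$ for all $x\ge0$, so $\mathrm{res}(x^t)\ge\eta_{t+1}$.

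On $I_t\setminus I_{t+1}$, the $j$th derivative of $F$ is $O(\eta_t5^{jt})$. This tends to zero for $j\le p$ in case (i), and for all $j$ in case (ii). The stated smoothness at $x^*$ follows.

Finally, in case (i), every $x\in I_t\setminus I_{t+1}$ satisfies

$$|x-x^*|\le5^{-t}=5\eta_{t+1}^\gamma\le5\,\mathrm{res}(x)^\gamma,$$

which is (2). ∎

By (i), Proposition 3 fails for every finite order of smoothness, and condition (b) is best possible up to the constant 6. By (ii), the conclusion of Proposition 3 cannot be strengthened to any specific superlinear rate, nor to superlinear convergence in distance.

We do not know whether one Newton step per iteration suffices throughout the range $1<p\gamma\le6$. We also do not know whether the order in Proposition 2 can be made independent of the problem at the same cost per iteration.
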